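# The Implicit Regularization of a Single Run of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali, Dobriban and Tibshirani bounded the excess risk of stochastic gradient flow at time $t$ over ridge regression with $\lambda=1/t$. Their bound fixes the signal and a quadratic loss, and averages over runs of the algorithm. We prove a spectral version that holds for a single run, of either the flow or mini-batch SGD, on any data matrix. After $E$ epochs, the linear map computed by the run differs from that of the full-batch method by a relative error of order $\sqrt{\log(nk)/E}$, measured against the ridge resolvent. Here $k$ is the number of steps. This order is optimal, and the largest step sizes cost only further logarithmic factors. Consequently one run obeys an excess risk bound for all signals and all times at once, with no dependence on the dimension or the condition number. In the Gaussian model, the comparison with ridge extends to every convex loss.

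## 1 Introduction

Stopping a gradient method early acts much like adding an $\ell_2$ penalty. For least squares, Ali, Kolter and Tibshirani (2019) showed that gradient flow at time $t$ has at most $1.6862$ times the risk of ridge regression at $\lambda=1/t$. Ali, Dobriban and Tibshirani (2020), henceforth ADT, extended the comparison to stochastic gradient flow. Their bound on the excess risk is $0.6862$ times the ridge variance, plus two terms due to mini-batching. These terms are $\eta n/m$ times a sum over all $p$ eigenvalues. Their decay rate, and the permitted step size, depend on the smallest nonzero eigenvalue.

That result describes an average over runs, one signal at a time. It leaves open whether the run we actually performed behaves like ridge regression. Every run might, for instance, be poor for some signal or in some direction. We rule this out by bounding the random linear map from responses to coefficients in operator norm.

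**Summary of Contributions.**

- We show that one run is a spectral approximation of the full-batch method (Theorem 1). For SGD this holds at all iterations simultaneously, with a step size that depends on neither the horizon nor the confidence level.
- We deduce an excess risk bound over ridge, conditional on the run and uniform over signals and times (Theorem 2). Its average is a version of the ADT bound that has no condition number and also covers discrete-time SGD.
- We compare error covariances in the semidefinite order, which covers all convex losses in the Gaussian model. For the averaged iterate the comparison is purely multiplicative (Theorem 3).
- We show that the rate, including its logarithm, is optimal. We also show that the flow, unlike SGD, requires a restriction on the horizon.

**Outline.** Section 2 sets up the two processes. Sections 3 and 4 give the risk and coefficient bounds, Section 5 gives the examples, and Section 6 concludes. Theorem 1 is proved in the supplement.

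**Related Work.** *Implicit Regularization.* Lin and Rosasco (2017) and Pillaud-Vivien et al. (2018) bound the gap between multi-pass SGD and gradient descent in mean square. Zou et al. (2021), Wu et al. (2026) and Kahalé (2026) compare gradient methods with ridge under random designs, for one problem and one quadratic loss at a time. Jahn et al. (2026) analyze data-driven stopping of SGD for a fixed response, assuming incoherence and spectral decay. Neu and Rosasco (2018) link iterate averaging to ridge.

*Concentration of SGD.* Paquette et al. (2022) show that quadratic statistics of a run concentrate. They fix the response, assume delocalized singular vectors, and consider a bounded number of epochs. Durmus et al. (2021) give high-probability bounds that depend on a spectral gap.

*Random Matrix Products.* The closest operator norm bounds are those of Huang et al. (2022). They grow with the accumulated variance of the factors, unless the mean factors are strict contractions. Our bound decreases with the number of factors and needs no gap.

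## 2 Preliminaries

### 2.1 Least Squares, Stochastic Gradient Descent, and Stochastic Gradient Flow

Let $X\in\mathbb R^{n\times p}$ have rows $x_i$, and let $y\in\mathbb R^n$. SGD starts at zero and iterates
$$\beta_{k\eta}=\beta_{(k-1)\eta}+\frac\eta m\sum_{i\in\mathcal I_k}(y_i-x_i^\top\beta_{(k-1)\eta})x_i ,$$
where each $\mathcal I_k$ consists of $m$ independent uniform indices. Stochastic gradient flow starts at zero and solves
$$d\beta_t=\tfrac1nX^\top(y-X\beta_t)\,dt+Q_\eta(\beta_t)^{1/2}dB_t,\qquad Q_\eta(\beta)=\tfrac\eta m\operatorname{Cov}_i\big((y_i-x_i^\top\beta)x_i\big).\tag{1}$$
Write $\|\cdot\|$ for the Euclidean and operator norms, and set
$$\hat\Sigma=\frac{X^\top X}n,\quad K=\frac{XX^\top}n,\quad R=\max_i\|x_i\|,\quad \rho=\frac{\eta R^2}m,\quad h=\frac{\eta n}m .$$
One epoch takes time $h$, so $E=t/h$ epochs have elapsed at time $t$.

Throughout, **we assume $\eta R^2\le1$** and state results at times $t=k\eta$, $k\ge1$. For the flow this is only a normalization. It depends on $(\eta,m)$ through $\eta/m$, so after rescaling any $t>0$ has this form with $k=\lceil tR^2\rceil$.

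Both processes can be written as $\beta_t=X^\top G_ty/n$, where $G_0=0$ and
$$G_{k\eta}-G_{(k-1)\eta}=h\sum_{i\in\mathcal I_k}e_ie_i^\top\,(I-KG_{(k-1)\eta}),\tag{2}$$
$$dG_t=\Big(I\,dt+\sqrt h\sum_{i=1}^n(e_ie_i^\top-I/n)\,dB_t^i\Big)(I-KG_t).\tag{3}$$
Equation (3) gives a linear equation for $\beta_t$ with the drift and covariance of (1), and hence with the same law. By a *run* we mean the mini-batches in (2) or the Brownian motions in (3). Statements about the flow that condition on the run refer to this representation.

### 2.2 Basic Properties

Bars denote expectations over the run. Thus $\bar\beta_t$ is gradient descent or gradient flow, and $I-K\bar G_t=\varphi(tK)$, with $\varphi(x)=(1-x/k)^k$ or $e^{-x}$ respectively. Put $\gamma=1.2985+1/k$ for SGD and $\gamma=1.2985$ for the flow.

**Lemma 1.** For $0\le x\le k$, we have $\dfrac{x}{1+x}\le1-\varphi(x)\le\dfrac{\gamma x}{1+x}$.

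*Proof.* For $e^{-x}$ this is due to Ali et al. (2019). For SGD, also use $0\le e^{-x}-(1-x/k)^k\le x^2e^{-x}/k$ and $x(1+x)e^{-x}\le1$. ∎

Let $\Phi_s=I-K^{1/2}G_sK^{1/2}$. For SGD this is a product of i.i.d. symmetric factors. Write $\Phi_{u,s}$ for the product of the factors between times $s$ and $u$. For the flow, set $\Phi_{u,s}=\Phi_u\Phi_s^{-1}$.

**Lemma 2.** The matrices $G_u^\top$ and $G_u$ have the same law. So do $\sup_{s\le u}\|\Phi_{u,s}\|$ and $\sup_{s\le u}\|\Phi_s\|$.

*Proof.* Recursion (2) has the form $G\mapsto G+M_j(I-KG)$, with i.i.d. symmetric $M_j$. Hence
$$G_u=\sum_{r\ge1}(-1)^{r-1}\sum_{j_r>\dots>j_1}M_{j_r}KM_{j_{r-1}}\cdots KM_{j_1}.$$
Transposing $G_u$ or $\Phi_{u,s}$ reverses the order of the $M_j$, which preserves their joint law. The Euler scheme for (3) has the same form, so the claims for the flow follow in the limit. ∎

## 3 Statistical Risk Bounds

### 3.1 Measures of Risk and Notation

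Assume $y=X\beta_*+\varepsilon$, where $\varepsilon\sim(0,\sigma^2I)$ is independent of the run. We write $\operatorname{Risk}(\hat\beta\mid\text{run})=\mathbb E_\varepsilon\|\hat\beta-\beta_*\|^2$, and $\operatorname{Risk}(\hat\beta)$ for its average over runs. The ridge estimate is $\hat\beta^{\rm ridge}_\lambda=(X^\top X+n\lambda I)^{-1}X^\top y$.

The letters $c,C,c_0,C_0$ denote universal positive constants. For a random vector or matrix, $\|Z\|_\nu=(\mathbb E\|Z\|^\nu)^{1/\nu}$.

Call $q$ *admissible* at $t=k\eta$ if $q\ge\log(8nk)$ and, for the flow only, $\rho q\le c_0$. Given such a $q$, define
$$T=t+qh,\qquad W=(K+I/T)^{1/2},\qquad H=\hat\Sigma(\hat\Sigma+I/T)^{-1},\qquad \mathrm{df}=\operatorname{tr}H,$$
$$\Delta_t=C_0\sqrt{\frac{\chi\,q}{E+q}},\qquad \chi=(1+\rho q)^3(1+\rho q^2).$$
Once $E\ge q$ we have $t\le T\le2t$, so $W^{-2}$ is within a factor of two of the ridge resolvent at $\lambda=1/t$. Also, $\chi\le16$ whenever $\rho q^2\le1$, for example when $m\ge q^2$.

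### 3.2 Risk Bounds

Let $F_t=G_t-\bar G_t$. A tilde denotes a time average, as in $\tilde F_t=t^{-1}\int_0^tF_s\,ds$. For SGD, $\int_0^ug(s)\,ds$ always means $\eta\sum_{0\le j<u/\eta}g(j\eta)$. The following estimate drives all of our results.

**Theorem 1 (Spectral approximation).** Fix any $X$. For SGD and for the flow, and for every admissible $q$,
$$\|WF_tW\|_q\le\Delta_t/e,\qquad \|(I+tK)\tilde F_tW\|_q\le\Delta_t\sqrt T/e .$$
Fix $\delta\in(0,1)$, and use $q=q_k=\log(8nk^2/\delta)$ at time $k\eta$. There is a set $\mathcal G$ of runs, of probability at least $1-\delta$, on which
$$\|WF_tW\|\le\Delta_t,\qquad \|(I+tK)\tilde F_tW\|\le\Delta_t\sqrt T\tag{4}$$
for every $k$ such that $q_k$ is admissible. For SGD, this means every $k\ge1$.

The set $\mathcal G$ does not involve $y$, $\beta_*$, the noise, or the loss. Now define
$$\Gamma_t=\Delta_t^2\,\beta_*^\top H\beta_*\;+\;C_0^2\,\chi q\,\frac{\eta\sigma^2}{m}\,\min\{\mathrm{df},\,n-\mathrm{df}\}.$$

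**Theorem 2 (Excess risk over ridge).** Fix any $X$.

(a) For every run in $\mathcal G$, simultaneously for all $\beta_*$, all $\sigma$, and all times covered by (4),
$$\Big|\operatorname{Risk}(\beta_t\mid\text{run})^{1/2}-\operatorname{Risk}(\bar\beta_t)^{1/2}\Big|\le\Gamma_t^{1/2},\tag{5}$$
and consequently
$$\operatorname{Risk}(\beta_t\mid\text{run})^{1/2}\le\Big(\operatorname{Risk}(\hat\beta^{\rm ridge}_{1/t})+(\gamma^2-1)\operatorname{Var}(\hat\beta^{\rm ridge}_{1/t})\Big)^{1/2}+\Gamma_t^{1/2}.$$

(b) For fixed $\beta_*$ and any admissible $q$,
$$\operatorname{Risk}(\beta_t)-\operatorname{Risk}(\hat\beta^{\rm ridge}_{1/t})\le(\gamma^2-1)\operatorname{Var}(\hat\beta^{\rm ridge}_{1/t})+\Gamma_t .$$

Here $\gamma^2-1$ is at most $0.6862$ for the flow and at most $0.6862+4/k$ for SGD.

*Proof.* Let $Z=WF_tW$ and $\Lambda=X^\top W^{-1}/\sqrt n$, so that $\Lambda\Lambda^\top=H\preceq I$. Then
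$$\beta_t-\bar\beta_t=Uy,\qquad U=n^{-1/2}\Lambda ZW^{-1}.\tag{6}$$
Since $UX=\Lambda Z\Lambda^\top$, we have $\|UX\beta_*\|^2\le\|Z\|^2\beta_*^\top H\beta_*$. Next, $\|\Lambda\|_F^2=\mathrm{df}$, $\|W^{-1}\|^2\le T$, and $\|W^{-1}\|_F^2=T(n-\mathrm{df})$. Placing the Frobenius norm on either outer factor gives
$$\|U\|_F^2\le\|Z\|^2(T/n)\min\{\mathrm{df},n-\mathrm{df}\}.$$
As $\Delta_t^2T/n=C_0^2\chi q\eta/m$, it follows that $\mathbb E_\varepsilon\|Uy\|^2\le(\|Z\|/\Delta_t)^2\Gamma_t$. The triangle inequality in $L^2(\varepsilon)$ now gives (5).

Applying Lemma 1 to each eigenvalue shows that $\bar\beta_t$ has at most the squared bias of ridge, and at most $\gamma^2$ times its variance. This completes (a). For (b), $U$ has mean zero over runs, so $\operatorname{Risk}(\beta_t)=\operatorname{Risk}(\bar\beta_t)+\mathbb E\|Uy\|^2$. Theorem 1 gives $\mathbb E\|Z\|^2\le\Delta_t^2$. ∎

**Remark 1.** Part (b) has the form of the ADT theorem. The first term of $\Gamma_t$ plays the role of their price of stochasticity, and is at most $C\chi q\|\beta_*\|^2/E$. The second plays the role of their limiting optimization error. It carries $\eta/m$ in place of $\eta n/m$, counts effective degrees of freedom, and tends to zero along the SGD path when $X$ has rank $n$. The smallest eigenvalue appears nowhere. In exchange, the transient term decays like $1/E$ rather than exponentially. Proposition 1 shows that this is the best possible rate in (a) that is uniform over designs.

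The same runs are good for losses that are not quadratic. Suppose $\beta_*\sim N(0,\tau^2I)$ and $\varepsilon\sim N(0,\sigma^2I)$ are independent of each other and of the run, with $\sigma>0$. Given the run, each error $\hat\beta-\beta_*$ below is a centered Gaussian vector. Write $M(\hat\beta)$ for its covariance.

**Theorem 3 (All convex losses).** For every run in $\mathcal G$, all $\tau,\sigma$, all times covered by (4), and all $a>0$,
$$M(\beta_t)\preceq(1+a)\gamma^2M(\hat\beta^{\rm ridge}_{1/t})+(1+a^{-1})\,\Delta_t^2\max\{\tau^2,\sigma^2T/n\}\,H.\tag{7}$$
If also $t\ge n\tau^2/\sigma^2$, then the averaged iterate satisfies
$$M(\tilde\beta_t)\preceq(\gamma+\Delta_tT/t)^2\,M(\hat\beta^{\rm ridge}_{1/t}).\tag{8}$$
In both cases, every convex function of the error has conditional expectation at most its expectation under the centered Gaussian law with the covariance on the right.

*Proof.* Lemma 1 gives $M(\bar\beta_t)\preceq\gamma^2M(\hat\beta^{\rm ridge}_{1/t})$. We have $\operatorname{Cov}(y)=n\tau^2K+\sigma^2I\preceq\max\{n\tau^2,\sigma^2T\}W^2$, while (6) gives $UW^2U^\top\preceq\Delta_t^2H/n$. Young's inequality yields (7).

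The time average of $\bar\beta_s$ has bias factor $(1-\varphi(x))/x$. By Lemma 1 this lies between $1/(1+x)$ and $\gamma/(1+x)$, and it is at most one. Its error covariance is therefore also at most $\gamma^2M(\hat\beta^{\rm ridge}_{1/t})$. When $t\ge n\tau^2/\sigma^2$, we have $\operatorname{Cov}(y)\preceq\sigma^2TW^2$, so (4) gives
$$\operatorname{Cov}(X^\top\tilde F_ty/n)\preceq\frac{\sigma^2T^2\Delta_t^2}{n}\hat\Sigma(I+t\hat\Sigma)^{-2}\preceq(\Delta_tT/t)^2M(\hat\beta^{\rm ridge}_{1/t}).$$
The triangle inequality in each direction gives (8). The last claim follows from Jensen's inequality, since the Gaussian with the larger covariance is the other one plus an independent centered vector. ∎

**Remark 2.** At $t=n\tau^2/\sigma^2$, ridge is the posterior mean, and so minimizes the expected error in every norm. By (8), once $E\gg\chi q$, one averaged run is within a factor $1.2985+o(1)$ of this optimum in all norms at once. This includes the sup norm, and prediction norms under any test covariance, even one chosen after seeing the mini-batches.

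## 4 Coefficient Bounds

The next bound needs no statistical model.

**Theorem 4.** For every run in $\mathcal G$, all $y\in\mathbb R^n$, and all times covered by (4),
$$\|\beta_t-\hat\beta^{\rm ridge}_{1/t}\|\le(\gamma-1)\|\hat\beta^{\rm ridge}_{1/t}\|+\Delta_t\min_\beta\Big(\|\beta\|^2+\frac Tn\|y-X\beta\|^2\Big)^{1/2}.$$

*Proof.* By Lemma 1, the first term bounds $\|\bar\beta_t-\hat\beta^{\rm ridge}_{1/t}\|$. By (6), $\|Uy\|^2\le\Delta_t^2\,y^\top W^{-2}y/n$. Finally, $y^\top W^{-2}y/n$ is the minimum of the ridge objective in parentheses. ∎

Both the response and the stopping time may therefore depend on the run in an arbitrary way.

## 5 Examples

The first example shows that the rate in Theorems 1 and 2(a) is optimal.

**Proposition 1.** Let $X=I_n$, $m=1$, $\eta=1/E$, $t=n$, $\sigma=0$ and $\delta=1/n$, where $E$ is an integer with $\log^2n\le E\le n$. Then $\Delta_t\le C\sqrt{\log n/E}$. For either process, with probability tending to one, $\|WF_tW\|\ge c\sqrt{\log n/E}$. The same lower bound holds for the left side of (5), for some unit vector $\beta_*$.

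*Proof.* Here $\rho=1/E$, $q\asymp\log n$, and $\chi\le C$. The matrix $\Phi_t$ is diagonal, with entries $\phi_i>0$, and $\beta_t-\beta_*=-\Phi_t\beta_*$. Its mean is a multiple of the identity. Taking $\beta_*$ to be a coordinate vector, both quantities are at least $(\max_i\phi_i-\min_i\phi_i)/2$.

For SGD, $\phi_i=(1-1/E)^{N_i}$, where $N_i$ counts the visits to row $i$. Always $\min_iN_i\le E$. With probability tending to one, $\max_iN_i\ge E+\sqrt{E\log n}$ (Raab and Steger, 1998).

For the flow, $\phi_i=\exp\big(-1-\frac{1-1/n}{2E}-\frac{g_i-\bar g}{\sqrt E}\big)$, where the $g_i$ are independent standard normals with sample mean $\bar g$. Their range exceeds $\sqrt{\log n}$ with probability tending to one.

In both cases $\max_i\phi_i\ge c$ and $\min_i\phi_i\le e^{-\sqrt{\log n/E}}\max_i\phi_i$, which proves the claim. ∎

If (4) held for all $k$, then by (6), $\|\beta_t-\bar\beta_t\|$ would grow at most polylogarithmically in $k$. The flow does not have this property.

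**Proposition 2.** Let $X=(1,1,0,0)^\top$, $y=(1,-1,0,0)^\top$, $\eta=1$ and $\rho=1/m\le1$. Then $\bar\beta_t=0$, but almost surely the flow satisfies $\max_{j\le k}|\beta_j|\ge k^{\rho/20}/2$ for all large $k$.

*Proof.* The flow is $d\beta=-\frac12\beta\,dt+\frac12\sqrt{\rho(2+\beta^2)}\,dB$. By Itô's formula, $\xi=\operatorname{arsinh}(\beta/\sqrt2)$ solves
$$d\xi=\tfrac12\sqrt\rho\,dB-(\tfrac12+\tfrac\rho8)\tanh\xi\,dt,$$
whose drift is bounded by one. Take $\lfloor k/\ell\rfloor$ consecutive intervals of length $\ell=\lceil\rho\log k/20\rceil$. On each, independently, $B$ increases by at least $6\ell/\sqrt\rho$ with probability $k^{-0.9+o(1)}$. By Borel–Cantelli, some interval has this property for every large $k$. On it $\xi$ increases by at least $2\ell$, so $|\beta|\ge\sqrt2\sinh\ell\ge e^\ell/2$ at one endpoint. ∎

## 6 Discussion

The link between stochastic gradient methods and ridge regression holds for individual runs, uniformly over responses, times and losses. Two questions remain open. We have shown optimality only when $\rho q^2$ is bounded, and do not know whether the factor $\chi$ is needed at larger $\rho$. Also, the theorem for SGD does not cover large batches with $\eta R^2>1$, where a single step can be expansive.

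## Supplement: Proof of Theorem 1

Fix $t=k\eta$ and an admissible $q$, and put $\kappa=1+\rho q$. For SGD, all times are multiples of $\eta$. Define
$$\Psi_s=I-KG_s,\qquad\Theta_s=I-G_sK,\qquad |V|_K=\|K^{1/2}V\|.$$
Then $K\Theta_s=\Psi_sK$ and $K^{1/2}\Theta_s=\Phi_sK^{1/2}$. The matrices $\Psi_s,\Theta_s,\Phi_s$ all have mean $\bar\Psi_s$, which is $(I-\eta K)^{s/\eta}$ or $e^{-sK}$.

Like $\Phi$, the matrix $\Theta$ factors as $\Theta_u=\Theta_{u,s}\Theta_s$. The factor $\Theta_{u,s}$ is independent of the run up to time $s$, has the law of $\Theta_{u-s}$, and satisfies $K^{1/2}\Theta_{u,s}=\Phi_{u,s}K^{1/2}$. We use the following elementary bounds freely:
$$\|K\|\le\frac1\eta,\quad hK_{ii}\le\rho,\quad \frac hT\le\frac1q,\quad 0\preceq\bar\Psi_s\preceq I,\quad\|K\bar\Psi_s\|\le\frac1s,\quad\int_0^\infty K\bar\Psi_s^2\,ds\preceq I .$$

The proof first controls single responses, then $F_tW$, and finally $WF_tW$.

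### S.1 Martingale Bounds

The next lemma combines the matrix Freedman inequality with the good-$\lambda$ method of Burkholder (1973).

**Lemma 3.** Let $M$ be a $d_1\times d_2$ matrix martingale with finitely many bounded steps, started at zero. Let $v$ be the larger of the norms of its left and right predictable quadratic variations. Let $b$ be the maximum of predictable bounds on the norms of its increments. If $\nu\ge\max\{2,\log(d_1+d_2)\}$, then $M^*=\sup_l\|M_l\|$ satisfies
$$\|M^*\|_\nu\le C\big(\sqrt\nu\,\|\sqrt v\|_\nu+\nu\|b\|_\nu\big).$$
The same holds for Itô integrals, with $b=0$.

*Proof.* Tropp (2011, Corollary 1.3) shows that if the increments are bounded by a constant $b_0$, then
$$\mathbb P(M^*\ge x,\ v\le v_0)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v_0+b_0x/3}\Big).$$
Let $Y=\sqrt{\nu v}+\nu b$. Restart $M$ when its norm first exceeds $x$, and retain later increments only while the running, predictable version of $Y$ is at most $x/9$. On the event $\{M^*>3x,\ Y\le x/9\}$, the restarted martingale exceeds $x$ in norm. Tropp's bound, applied conditionally, gives
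$$\mathbb P(M^*>3x,\ Y\le x/9)\le e^{-9\nu}\,\mathbb P(M^*>x).$$
Integrating against $\nu x^{\nu-1}dx$ yields $(3^{-\nu}-e^{-9\nu})\mathbb E(M^*)^\nu\le9^\nu\mathbb EY^\nu$. The Itô case follows by approximating the integrand by step processes and the Brownian motion by random walks. ∎

Fix $u\le t$. Write $s^*=u-s-\eta$ for SGD and $s^*=u-s$ for the flow. Subtracting the mean from (2) or (3) gives
$$F_u=-K\int_0^uF_s\,ds+N_u,\qquad N_u=\int_0^ud\Xi_s\,\Psi_s,\qquad F_u=\int_0^u\bar\Psi_{s^*}\,d\Xi_s\,\Psi_s.\tag{9}$$
For the flow, $d\Xi=\sqrt h\sum_i(e_ie_i^\top-I/n)dB^i$. For SGD, each index $i$ drawn in the step leaving time $s$ contributes $h(e_ie_i^\top-I/n)$ to $d\Xi_s$, and we reveal the indices one at a time.

For deterministic $A$ and $V$, the matrix $AF_uV$ is thus the final value of a martingale. Put $a_i(s)=A\bar\Psi_{s^*}e_i$ and $v_i(s)=V^\top\Psi_s^\top e_i$. Centering decreases second moments, so its left variation, right variation and increments are bounded respectively by
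$$h\int_0^u\sum_i\|v_i\|^2a_ia_i^\top ds,\qquad h\int_0^u\sum_i\|a_i\|^2v_iv_i^\top ds,\qquad 2h\max_{s,i}\|a_i\|\|v_i\|.\tag{10}$$

### S.2 An Energy Estimate

Inequality (12) below is the classical worst-case bound for least mean squares (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). We need its predictable counterpart, in operator norm.

**Lemma 4.** Let $P=\big\|\int_0^tW\Psi_s^\top\Psi_sW\,ds\big\|$ and $D=h\sup_{s\le t,\,i}\|W\Psi_s^\top e_i\|^2$. Then
$$\|P\|_{4q}\le C\kappa,\qquad\|D\|_{4q}\le C\kappa/q,\qquad\big\|\sup_{s\le t}\|\Phi_s\|\big\|_{4q}\le C.$$

*Proof.* Let $J=[K^{1/2},\ T^{-1/2}I]$. Since $JJ^\top=W^2$, we may compute $P$ and $D$ with $\Psi_sJ$ in place of $\Psi_sW$. For $w=(w_1,w_2)\in\mathbb R^{2n}$, set
$$v=(K^{1/2})^+w_1,\qquad z=w_2/\sqrt T,\qquad y=Jw=Kv+z,$$
$$d_s=G_sy-v,\qquad r_s=\Psi_sy=z-Kd_s .$$
Define vectors $f_i(s),g_i(s)$ by $f_i^\top w=(r_s)_i$ and $g_i^\top w=(Kd_s)_i$. Then $P=\|\int\sum_if_if_i^\top ds\|$ and $D=h\sup\|f_i\|^2$.

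Suppose a random variable $S\ge1$ satisfies $|d_s|_K^2\le S\|w\|^2$ for all $s\le t$ and all $w$. Cauchy–Schwarz, and the choice $w_2=0$ for the last bound, give
$$h\|g_i\|^2\le\rho S,\qquad D\le2\rho S+2/q,\qquad\|\Phi_s\|^2\le S.\tag{11}$$
It therefore suffices to find such an $S$ with $\|S\|_{4q}\le C$, and to bound $P$.

*SGD.* Let $M_j=h\sum_{i\in\mathcal I_j}e_ie_i^\top$, so that step $j$ adds $M_jr$ to $d$. Since $\operatorname{tr}(M_jK)\le\eta R^2\le1$, we have $M_jKM_j\preceq M_j$. Hence
$$|d+M_jr|_K^2-|d|_K^2\le2z^\top M_jr-r^\top M_jr\le2z^\top M_jz-\tfrac12r^\top M_jr.\tag{12}$$
Summing over $j$ shows that $S=1+2\|\sum_{j\le k}M_j\|/T$ is a valid choice. It also shows that $O\preceq2SI$, where $O$ is the sum of $hf_if_i^\top$ over all drawn indices.

Now $\|\sum_jM_j\|/h$ is the maximum of $n$ binomial variables with mean $E$. Its $L^{4q}$ norm is at most $C(E+q)$, so $\|S\|_{4q}\le C$.

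The difference $O-\int\sum_if_if_i^\top ds$ is a martingale with increments at most $D$ and variation at most $DP$. Lemma 3 gives
$$\|P\|_{4q}\le C+C\big(q\|D\|_{4q}\|P\|_{4q}\big)^{1/2}+Cq\|D\|_{4q}.$$
Together with (11), this gives $\|P\|_{4q}\le C\kappa$.

*The flow.* Define the symmetric matrix $Y_s$ by $w^\top Y_sw=|d_s|_K^2+\frac12\int_0^s\|r\|^2$. Take $S=1+\sup_{s\le t}\|Y_s\|$, so that $P\le2S$. All moments of $S$ are finite, because (3) is linear. By Itô's formula and $\rho\le1/2$, the drift of $w^\top Y_sw$ is at most
$$2(z-r)^\top r+\rho\|r\|^2+\tfrac12\|r\|^2\le\|z\|^2 .$$
Thus $Y_s\preceq I+M_s$, where the martingale $M$ has integrands $\sqrt h(g_if_i^\top+f_ig_i^\top)$, centered over $i$.

We have $(gf^\top+fg^\top)^2\preceq2\|f\|^2gg^\top+2\|g\|^2ff^\top$ and $\|\int\sum_ig_ig_i^\top ds\|\le2P+2$. By (11), the variation of $M$ is at most $C(\rho S+1/q)S$. Lemma 3 gives
$$\|S\|_{4q}\le2+C\sqrt{\rho q}\,\|S\|_{4q}+C\|S\|_{4q}^{1/2}.$$
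For $c_0$ small enough, this implies $\|S\|_{4q}\le C$. ∎

**Lemma 5.** For every fixed vector $v$ and every $u\le t$,
$$\|F_uKv\|_{4q}\le C\sqrt{q\kappa h}\,|v|_K,\qquad\|K^{1/2}F_uKv\|_{4q}\le C\sqrt{q\kappa\rho}\,|v|_K.$$

*Proof.* Write $Kv=Ww$, where $\|w\|\le|v|_K$. Use (10) with $V=Kv$ and with $A=I$ or $A=K^{1/2}$. Then $h\|a_i\|^2\le\theta$, where $\theta=h$ or $\theta=\rho$ respectively. Both variations are at most $\theta P\|w\|^2$, since the left one is bounded by its trace. The increments are at most $2\sqrt{\theta D}\|w\|$. Apply Lemmas 3 and 4. ∎

### S.3 A Halving Argument

The next lemma gains a factor $s^{-1/2}$ without a spectral gap. It contracts over blocks of time after separating large and small eigenvalues. Jahn et al. (2026) use a related device, for a fixed response and in mean square.

For $s>0$, let $s'=s/2$ for the flow and $s'=\eta\lfloor s/(2\eta)\rfloor$ for SGD. Either $s'\ge s/3$, or $s=\eta$ and $s'=0$. In both cases,
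$$\|K^{1/2}\bar\Psi_{s'}\|\le\sqrt{3/s}.\tag{13}$$

**Lemma 6.** Let $\nu\in\{q,2q\}$ and $\ell\ge1$. Suppose that $\|F_sKV\|_{2\nu}\le a|V|_K$ for all $s\le t$ and all deterministic $V\in\mathbb R^{n\times\ell}$. Suppose also that $V_0\in\mathbb R^{n\times\ell}$ satisfies
$$\|K^{1/2}F_{s-s'}K\bar\Psi_{s'}V_0\|_\nu\le b/\sqrt s\qquad(0<s\le t).$$
Then $\|K^{1/2}F_sKV_0\|_\nu\le C\big(a\sqrt\kappa\,|V_0|_K+b\big)/\sqrt s$ for $0<s\le t$.

*Proof.* Fix $0<u\le t$ and let $S=\sup_{s\le u}\|\Phi_{u,s}\|$. Lemmas 2 and 4 give $\|S\|_{2\nu}\le C$. For every vector $v$, every $s\le u$, and every $\lambda>0$,
$$|\Theta_uv|_K^2\le S^2|\Theta_sv|_K^2\le S^2\big(\lambda\|\Theta_sv\|^2+\lambda^{-1}\|\Psi_sKv\|^2\big).$$
Average over $s$, use $\int\|\Psi_sKv\|^2ds\le P|v|_K^2$, and maximize over $v=Vx$ with $\|x\|=1$. This gives
$$|\Theta_uV|_K^2\le S^2\Big(\frac\lambda u\int_0^u\|\Theta_sV\|^2ds+\frac{P}{\lambda u}|V|_K^2\Big).$$
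Here $\|\Theta_sV\|\le\|V\|+\|F_sKV\|$. Take $\lambda$ to be a large constant times $\kappa/u$. The Hölder and Minkowski inequalities then give
$$\|K^{1/2}\Theta_uV\|_\nu\le\tfrac14|V|_K+C\sqrt{\kappa/u}\,\big(\|V\|+a|V|_K\big).\tag{14}$$

Let $Z_s=(\Theta_s-\bar\Psi_s)V_0=-F_sKV_0$ and $\zeta(s)=\|K^{1/2}Z_s\|_\nu$. We have $\|Z_s\|_\nu\le a|V_0|_K$ by hypothesis, and $\zeta(s)\le C|V_0|_K$ by Lemma 4. Decompose
$$Z_s=\Theta_{s,s'}Z_{s'}+(\Theta_{s,s'}-\bar\Psi_{s-s'})\bar\Psi_{s'}V_0 .$$
Apply (14) to the first term, conditionally on $Z_{s'}$ and with $u=s-s'\ge s/2$. The second hypothesis bounds the second term. We obtain
$$\zeta(s)\le\tfrac14\zeta(s')+C\big(a\sqrt\kappa\,|V_0|_K+b\big)/\sqrt s .$$
Now iterate, using that $\zeta$ is bounded, $\zeta(0)=0$, and $\sqrt3/4<1$. ∎

### S.4 The One-Sided Bound

**Lemma 7.** Let $a_*=\kappa\sqrt{qh(1+\rho q^2)}$. For all $u\le t$, both $\|F_uW\|_{2q}$ and $\|N_uW\|_{2q}$ are at most $Ca_*$.

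*Proof.* *Step 1: the rows of $\Psi_s$.* Apply Lemma 6 with $\ell=1$, $\nu=2q$ and $V_0=e_i$. By Lemma 5 and (13), we may take $a=C\sqrt{q\kappa h}$ and $b=C\sqrt{q\kappa\rho}$. Since $|e_i|_K^2\le\rho/h$,
$$\|K^{1/2}F_sKe_i\|_{2q}\le C\kappa\sqrt{q\rho/s}.$$
For $s\le\eta$, Lemma 5 and $K_{ii}\le1/\eta$ give the same bound with $\eta$ in place of $s$. Lemma 5 also gives $\|F_sKe_i\|_{2q}\le C\sqrt{q\kappa\rho}$.

By Lemma 2, $(\Psi_s-\bar\Psi_s)^\top=-F_s^\top K$ has the law of $-F_sK$. A maximum over $i$ costs a factor $n^{1/(2q)}\le e$. As $T\ge\max\{s,\eta\}$, the variable $\omega_s=\max_i\|W(\Psi_s-\bar\Psi_s)^\top e_i\|$ satisfies
$$\|\omega_s\|_{2q}^2\le\frac{C\kappa^2q\rho}{\max\{s,\eta\}}.$$
Minkowski's inequality and $\log k\le q$ now give
$$\Big\|\int_0^t\omega_s^2\,ds\Big\|_q\le C\kappa^2\rho q^2.\tag{15}$$

*Step 2: the variations.* Use (10) with $A=I$ and $V=W$. The right variation is at most $hP$, and the increments are at most $2\sqrt{hD}$. Put $\mu_i(s)=e_i^\top K\bar\Psi_s^2e_i$, so that
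$$\|v_i(s)\|^2\le2\mu_i(s)+2/T+2\omega_s^2 .$$
The left variation is therefore at most $2h\big(\mathcal M+1+\int\omega_s^2ds\big)$, where
$$\mathcal M=\sup_{\|z\|=1}\int_0^u\sum_i\mu_i(s)\,(\bar\Psi_{s^*}z)_i^2\,ds .$$

We claim that $\mathcal M\le C$. Note that $\mu_i(s)\le1/s$ and $\int\mu_i\le1$. If the process is SGD and $u=\eta$, the second fact gives $\mathcal M\le1$. Otherwise, split the integral at $u/4$. The times $s\ge u/4$ contribute at most $4$. The times $s<u/4$ have $s^*\ge u/4$, so they contribute at most $\|z^*\|^2$, where $z_i^*=\sup_{u/4\le s\le u}|(\bar\Psi_sz)_i|$. Bounding each supremum by the final value plus the total variation gives
$$\|z^*\|\le\|\bar\Psi_uz\|+\int_{u/4}^u\|K\bar\Psi_sz\|\,ds\le5 .$$
This proves the claim.

Lemmas 3 and 4, with (15), now give $\|F_uW\|_{2q}\le Ca_*$. For $N_u$, replace $\bar\Psi_{s^*}$ by $I$ throughout Step 2, in which case $\mathcal M\le1$. ∎

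### S.5 Completing the Proof

By Lemmas 2 and 7, $\|WF_u\|_{2q}\le Ca_*$ as well. Apply Lemma 6 again, now with $\ell=n$, $\nu=q$ and $V_0=(K^{1/2})^+$. Its first hypothesis holds with $a=Ca_*$, because $\|F_sKV\|\le\|F_sW\|\,|V|_K$. Its second holds with $b=Ca_*$, by (13) and
$$\|K^{1/2}F_{s-s'}K\bar\Psi_{s'}V_0\|\le\|WF_{s-s'}\|\,\|K^{1/2}\bar\Psi_{s'}\|.$$
Hence $\|K^{1/2}F_tK^{1/2}\|_q\le Ca_*\sqrt{\kappa/t}$.

We may replace $t$ by $T$ in this bound. If $t\ge qh$, then $T\le2t$. If $t<qh$, then $a_*^2\kappa/T\ge1/2$, while $K^{1/2}F_tK^{1/2}=\bar\Psi_t-\Phi_t$ has $L^q$ norm at most $C$ by Lemma 4.

Since $\|W-K^{1/2}\|\le T^{-1/2}$,
$$\|WF_tW\|_q\le\|K^{1/2}F_tK^{1/2}\|_q+T^{-1/2}\big(\|WF_t\|_q+\|F_tW\|_q\big)\le Ca_*\sqrt{\kappa/T}=C\sqrt{\frac{\chi q}{E+q}} .$$

For the time average, we sum the recursion as in Polyak and Juditsky (1992). By (9), $(I+tK)\tilde F_t=\tilde F_t+N_t-F_t$. Lemma 7 then gives $\|(I+tK)\tilde F_tW\|_q\le Ca_*\le C\sqrt{\chi qh}$.

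Both moment bounds follow for $C_0$ large enough. By Markov's inequality, each bound in (4) fails at step $k$ with probability at most $e^{-q_k}$. Finally, $2\sum_{k\ge1}e^{-q_k}\le\delta$. ∎
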